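# Hybrid Reinforcement Learning from Shuffled Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid reinforcement learning from observation alone, an agent uses a dataset of states to avoid exploration. The guarantees of Song, Bagnell and Singh (2024) need either a time stamp on every state or a demonstrator that can be queried. We determine what happens when the dataset is only a shuffled bag of frames, cut from clips of at most $H$ steps. If online episodes may last $T$ steps, the minimax sample complexity is $\exp(\widetilde\Theta(H/\sqrt T))$, up to polynomial factors. Removing the time stamps therefore makes the problem superpolynomially hard when episodes are as long as the clips, and quadratically longer episodes make it polynomial again. In the polynomial regime, our algorithm learns a single stationary roll-in policy by one-step updates against a discriminator. Combined with conservative policy iteration, it gives a fully stationary algorithm, which answers an open question of Song et al.

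## 1 Introduction

Videos show which states are worth visiting, but they do not record actions or rewards. Song, Bagnell and Singh (2024) formalized learning from such data as hybrid RL from observation alone (HyRLO). If the environment can be reset to the offline states, Policy Search by Dynamic Programming (PSDP) competes with every policy that the data cover. Their algorithm FOOBAR obtains the same guarantee in the *trace model*, where all episodes begin at the initial distribution. It does so by first learning a roll-in policy that imitates the data.

That imitation step depends on a clock. The $h$-th decision rule is trained against the states recorded at time $h$. In a collection of images or unaligned video frames, this time is unknown. Song et al. give a stationary variant, but it asks the demonstrator to take a step from states chosen by the learner. They leave a fully stationary algorithm as an open problem.

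We show that the clock can be removed, and we identify the cost. Consider a demonstrator who walks down a hallway and back. After the frames are shuffled, the direction of travel can be undetectable, and the learner may be unable to do better than a random walk. It then needs about $H^2$ steps to get where the demonstrator got in $H$. Our main result says that this slowdown can occur and that nothing worse can.

| Method | Offline states | Access | Sample complexity |
|---|---|---|---|
| PSDP | shuffled | resets to offline states | polynomial |
| FOOBAR | time-stamped | traces of length $H$ | polynomial |
| Stationary FOOBAR | supplied on query | traces and an interactive demonstrator | polynomial |
| This work | shuffled | traces of length $\widetilde O(H^2)$ | polynomial |
| This work | shuffled | traces of length $T$ | $\exp(\widetilde\Theta(H/\sqrt T))$ |

*Table 1: Comparison of settings. All trace-model rows assume admissible data and complete discriminators. The last row omits polynomial factors, and its upper bound needs $T$ to exceed $H$ by a logarithmic factor.*

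### 1.1 Contributions

- **Simulating resets from shuffled frames.** With polynomially many samples, we learn one stationary policy whose occupancy covers the data (Theorem 5.2). The clips may be cut at arbitrary unknown stopping times. No mixing, reversibility or rank condition is needed.
- **The role of episode length.** We prove upper and lower bounds whose exponents agree up to one logarithmic factor (Theorems 5.1 and 5.3). The lower bound separates the trace and reset models information-theoretically, even though the data are admissible.
- **A fully stationary algorithm.** For samples from a discounted occupancy, or from an equilibrium distribution with a warm start, the same method matches the data to any accuracy. With conservative policy iteration, both phases are stationary and the demonstrator is never queried (Appendix C).

## 2 Related Work

**Hybrid RL.** Hybrid RL usually assumes that the offline data contain actions, rewards and next states (Ross and Bagnell, 2012; Song et al., 2023). Song et al. (2024) is the closest work to ours. We keep its forward-backward design and its use of action gaps as discriminators. The backward phase is PSDP (Bagnell et al., 2003) or conservative policy iteration (CPI; Kakade and Langford, 2002).

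**Learning from observation alone.** FAIL (Sun et al., 2019) matches time-stamped marginals under the completeness condition that we also use. Adversarial occupancy matching (Ho and Ermon, 2016; Torabi et al., 2018) needs no time stamps, but its policy player must solve an RL problem. Our policy player solves a one-step problem. Obtaining a stationary policy from no-regret learning follows DAgger (Ross et al., 2011), and our discriminator objective is a variational divergence in the sense of Nguyen et al. (2010).

**RL with reset model.** Mhammedi et al. (2024) and Krishnamurthy et al. (2025) study what different kinds of resets make possible. Li (2026) proves an $\exp(\Theta(\sqrt H))$ bound for realizable policy learning *with* resets under pushforward concentrability. We use the same device of importance sampling over blocks of steps. Our lower bound includes a rich-observation lock of the kind used by Sekhari et al. (2021) and Krishnamurthy et al. (2025).

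**Lifted Markov chains.** Giving a random walk a hidden direction can speed it up quadratically (Diaconis et al., 2000), and essentially no more (Chen et al., 1999). Our results are a learning analogue of this fact, although the proofs do not use it.

## 3 Preliminaries

We consider an MDP with a finite but arbitrarily large state space $\mathcal S$, actions $\mathcal A=[A]$ with $A\ge2$, and initial distribution $P_0$. Transitions and reward distributions do not depend on time, and rewards lie in $[0,1]$. The objective $V^\pi$ is the expected reward over $H$ steps. We write $Q_h^\pi$ for the action values and $d_h^\pi$ for the law of $s_h$.

A *rule* is a map $\pi:\mathcal S\to\Delta(\mathcal A)$, and $P^\pi$ is its state transition kernel. For a distribution $\rho$, we write $\rho(g)=\mathbb E_{s\sim\rho}g(s)$.

**Access.** The learner may run episodes of at most $T$ steps from $P_0$. It also receives i.i.d. states from one distribution $\mu$, with no further labels. The coverage of a comparator is
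$$C_{\sf cov}(\pi)=\max_{h\le H}\|d_h^\pi/\mu\|_\infty .$$
The time-stamped setting is the special case in which the state includes the time step.

**Function classes.** The learner has three finite classes:

- rules $\Pi$;
- value functions $\mathcal F\subset[0,H]^{\mathcal S\times\mathcal A}$;
- discriminators $\mathcal G\subset[0,1]^{\mathcal S}$, with $0\in\mathcal G$.

Let $\overline{\mathcal G}$ be the convex hull of $\mathcal G$. Let $\pi_f$ be the greedy rule of $f$, with ties broken toward the smallest action. For failure probability $\delta$, put $\iota=\log(8H|\Pi||\mathcal F||\mathcal G|/\delta)$. The letter $c$ denotes absolute constants.

## 4 Algorithm

### 4.1 Backward Algorithm: PSDP

Suppose we can roll in to a state distribution $\rho^{\sf f}$. For $h=H,\dots,1$, PSDP collects $n_{\sf b}$ episodes as follows. It draws $s\sim\rho^{\sf f}$, takes a uniform action $a$, and then follows $\pi^{\sf b}_{h+1},\dots,\pi^{\sf b}_H$. It fits $f_h\in\mathcal F$ to the return of these $H-h+1$ steps by least squares and sets $\pi_h^{\sf b}=\pi_{f_h}$. Because the dynamics are stationary, the same roll-in serves every $h$.

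### 4.2 Trace to Reset

Fix a block length $m\le H$ and a number $\lambda>0$, and let $\gamma=1/(1+\lambda)$. A distribution $p\in\Delta(\Pi)$ defines the following roll-in.

1. Run an initial segment whose length is uniform on $\{0,\dots,m-1\}$.
2. Run $G$ further segments of length $m$, where $\Pr(G=j)=(1-\gamma)\gamma^j$ for $j\ge0$.

Each segment uses a fresh rule drawn from $p$. Let $\rho_p$ be the law of the final state. When $m=1$, this is the discounted occupancy of the stationary policy $\sum_\pi p(\pi)\pi$.

Write $\nu^\pi=\frac1m\sum_{h\le m}d_h^\pi$. If the last segment uses the rule $\pi$, the final state has law $\mathcal T^\pi\rho_p$, where
$$\mathcal T^\pi\rho=\frac{\lambda\nu^\pi+\rho(P^\pi)^m}{1+\lambda}.\qquad\text{In particular,}\quad \sum_\pi p(\pi)\,\mathcal T^\pi\rho_p=\rho_p. \tag{1}$$
To respect the episode limit, we execute a *capped* roll-in, with $\min(G,J)$ in place of $G$. This changes each of these laws by at most $\gamma^J$ in total variation.

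### 4.3 Forward Algorithm: Myopic Adversarial Covering

The forward algorithm applies a concave function to the discriminator on the offline data:
$$\psi(x)=\frac{(1+x)^\alpha-1}{\alpha},\qquad x\ge0 .$$
Its inputs are $m$, an accuracy $\xi\in(0,1]$, and an exponent $\alpha\in[\frac1{2K},\frac12]$, where $K=\lceil H/m\rceil$. For a large absolute constant $c_0$, set
$$\lambda=\frac1{192\alpha^2K^2},\qquad L=\frac{2m}\lambda,\qquad B=(8/\xi)^{1/\alpha},\qquad \varepsilon_0=\frac1{c_0H^4B},$$
$$I=\Big\lceil \frac{A^{2m}\iota}{\varepsilon_0^2}\Big\rceil,\qquad n=\Big\lceil\frac{\iota+\log I}{\varepsilon_0^2}\Big\rceil,\qquad J=\Big\lceil\frac2\lambda\log\frac1{\varepsilon_0}\Big\rceil .$$

> **Algorithm 1: Myopic Adversarial Covering (MAC)**
>
> Let $\widehat\mu$ be the empirical law of $n$ offline states, and let $p_1$ be uniform on $\Pi$. For $i=1,\dots,I$:
>
> 1. Run $n$ capped roll-ins of $p_i$. Let $\widehat\rho_i$ be the empirical law of their final states.
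> 2. Choose $\phi_i\in\arg\max_{\phi\in B\overline{\mathcal G}}\ \widehat\mu(\psi\circ\phi)-L\widehat\rho_i(\phi)$.
> 3. Run one more capped roll-in, with uniform actions on its last segment. Set
> $$\widehat u_i(\pi)=\phi_i(s_{\rm end})\prod_{(s,a)\text{ in the last segment}}A\,\pi(a\mid s).$$
> 4. Update $p_{i+1}(\pi)\propto p_i(\pi)\exp\big(\sqrt{\iota/I}\;\widehat u_i(\pi)/(BA^m)\big)$.
>
> Return the capped roll-in of the $p_i$ with the smallest $\widehat\mu(\psi\circ\phi_i)$. Call its law $\rho^{\sf f}$.

With $m=1$, the policy player is rewarded only for the discriminator's value at the next state. It does no planning and has no exploration bonus.

### 4.4 Forward-backward Algorithm

The complete algorithm, MAC-PSDP, runs Algorithm 1 and then runs PSDP from $\rho^{\sf f}$.

## 5 Analysis

### 5.1 Admissibility without Time Stamps

We use stationary forms of the three assumptions behind FOOBAR.

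**Assumption 5.1 (Admissibility).** There are a rule $\beta\in\Pi$ and a stopping time $1\le\tau\le H$ such that
$$\mu(s)=\frac1{\mathbb E^\beta\tau}\,\mathbb E^\beta\sum_{h\le\tau}\mathbf 1\{s_h=s\}.$$

The decision to keep frame $h$ may depend on the history up to $s_h$ and on independent randomness. The learner knows neither $\beta$ nor the stopping rule.

**Assumption 5.2 (Completeness).** $P^\beta g\in\overline{\mathcal G}$ for every $g\in\mathcal G$.

**Assumption 5.3 (Realizability).** If every rule of $\pi=(\pi_1,\dots,\pi_H)$ is greedy for some member of $\mathcal F$, then $Q_h^\pi\in\mathcal F$ for all $h$. In addition, for all $f,f'\in\mathcal F$,
$$\tfrac1H\big[\max_a f(\cdot,a)-f(\cdot,\pi_{f'}(\cdot))\big]\in\overline{\mathcal G}.$$

Song et al. state realizability for all deterministic policies and note that their proof needs it only for the learned greedy policy. With $\tau=H$ and time stamps, their argument gives polynomial sample complexity at $T=H$ under the assumptions above. Without time stamps, this is impossible.

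**Theorem 5.1 (Short episodes are hard).** Let $A\ge2$, $H\ge400$ and $H\le T\le H^2/\log A$, and let $n$ be any positive integer. There are classes $\Pi,\mathcal F,\mathcal G$ of log-cardinality $O(H^2\log A)$ and a family of instances with the following properties.

1. Every instance satisfies Assumptions 5.1–5.3 with $\tau=H$, so $C_{\sf cov}(\beta)\le H$. Completeness holds for every rule in $\Pi$.
2. Suppose an algorithm uses $n$ offline states and at most $N$ online steps, and on every instance returns $\widehat\pi$ with $V^{\widehat\pi}\ge V^\beta-\frac12$ with probability greater than $\frac12$. Then
$$N\ \ge\ \frac1{24H}\exp\Big(\frac{H}{1024}\sqrt{\frac{\log A}{T}}\Big)-H .$$

The proof, in Appendix A, builds the hallway from the introduction. The direction of travel is stored in one of exponentially many noisy coordinates. Its two values cancel when the outward and return frames are pooled.

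### 5.2 Performance Guarantee of the Forward Algorithm

**Theorem 5.2 (Guarantee of MAC).** Under Assumptions 5.1 and 5.2, with probability at least $1-\delta/2$,
$$\mu(g)\le\xi\big(2+14H^2B\,\rho^{\sf f}(g)\big)\qquad\text{for all }g\in\overline{\mathcal G}.$$
In particular, take $m=1$ and $\alpha=\frac12$. Then MAC uses $\mathrm{poly}(H,A,1/\xi,\iota)$ samples, its roll-in runs one stationary policy for $O(H^2\log(2H/\xi))$ steps, and
$$\mu(g)\le\frac{896H^2}{\xi}\,\rho^{\sf f}(g)+2\xi .$$

The proof is in Appendix B, and its idea is as follows. By completeness, the best discriminator $\phi$ must do as well as $(\phi+P^\beta\phi)/2$. Because $\psi$ is strictly concave, it follows that one step of $\beta$ raises the learner's payoff by an amount that grows with the variation of $\phi$ along the demonstrator's paths. The no-regret update leaves little such gain, so $\phi$ varies little along those paths. A Hardy-type inequality then bounds $\phi$ on all the frames. That inequality loses a factor $H^2$, which determines the episode length. The order of the frames is used only in this analysis.

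### 5.3 Performance Guarantee of MAC-PSDP

**Theorem 5.3 (Main result).** Suppose Assumptions 5.1–5.3 hold. Let $\varepsilon\in(0,1]$, $C\ge1$ and $T\ge cH\log(CHA/\varepsilon)$, for a large enough absolute constant $c$. With suitable inputs, MAC-PSDP uses episodes of at most $T$ steps, and its total number of offline states and online steps is at most
$$\Big(\frac{CHA}{\varepsilon}\Big)^{O\left(1+H\sqrt{\log A/T}\right)}\,\iota^3 .$$
With probability at least $1-\delta$, it returns $\pi^{\sf b}$ such that $V^{\pi}-V^{\pi^{\sf b}}\le\varepsilon$ for every policy $\pi$ with $C_{\sf cov}(\pi)\le C$.

**Remark 5.1 (The threshold is quadratic).** For fixed $A$, episodes of length $H^2$ give polynomial sample complexity, once $H$ exceeds the logarithmic factor in the condition on $T$. By Theorem 5.1, polynomial sample complexity requires $T=\Omega(H^2/\log^2H)$. Polynomially many short episodes cannot replace long ones, even though the task itself lasts only $H$ steps.

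**Remark 5.2 (Trace versus reset).** With resets to the offline states, PSDP can use $\rho^{\sf f}=\mu$. It then solves the instances of Theorem 5.1 with polynomially many episodes of at most $H$ steps.

**Further practical considerations.** PSDP returns one rule per step. Appendix C replaces it by CPI, which makes the output stationary. That appendix also treats discounted and equilibrium data.

## 6 Discussion

Shuffled frames still obey conservation of flow, and this is enough to simulate resets. Losing their order costs a quadratic slowdown. Several questions remain.

- Our polynomials have large degree, and the exponents in Theorems 5.1 and 5.3 differ by a factor $\log(CHA/\varepsilon)$.
- The lower bound uses realizability for greedy policies. It makes no claim about classes that realize every deterministic policy.
- The results are statistical. MAC maintains weights on $\Pi$, and we have not tested it experimentally.

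## Appendix A: Proof of Hardness without Time Stamps

Set $m=\lceil H/\sqrt{T\log A}\rceil$, $K=\lfloor H/(8m)\rfloor$ and $\kappa=A^{-m}$. The hypotheses give $m\le2H/\sqrt{T\log A}\le H/8$. Hence $K\ge H/(16m)$ and
$$2m+1+2K(m+1)\le H,\qquad \min\big\{A^m,\,e^{K^2m/(2T)}\big\}\ge W:=\exp\Big(\frac H{1024}\sqrt{\frac{\log A}T}\Big). \tag{2}$$

### A.1 Construction

An instance is specified by three words $\omega,\theta,\sigma\in\mathcal A^m$ and by sets $S_0,\dots,S_{m-1}\subset[2M]$ of size $M$, where $M$ is chosen below. Depths $t$ range over $0,\dots,m-1$. Rewards are zero unless stated otherwise.

**Door.** The states are $(t,z)$ with $z\in[2M]$. An episode begins at depth $0$ with $z$ uniform on $S_0$. A step is *right* if $z\in S_t$ and $a=\omega_{t+1}$. For $t<m-1$, the next label is uniform on $S_{t+1}$ after a right step, and uniform on its complement otherwise. The last step leads to the junction $(\text{noisy},1,1)$ if it is right, and to $(\text{plain},1,1)$ otherwise.

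**Junctions.** These are $\bot$, $\top$ and the triples $(e,k,b)$, with mode $e\in\{\text{noisy},\text{plain}\}$, position $k\in[K]$ and direction $b\in\{0,1\}$. A junction at position $0$ means $\bot$, and one at position $K+1$ means $\top$.

- Action $1$ enters the *easy lock* from $\top$, and the *tree lock* from any other junction.
- Any other action takes $(e,k,b)$ to the cell state $(e,k,0,b)$. From $\bot$ or $\top$, it enters a deterministic corridor of $m$ states that leads to $\bot$.

**Cells.** The states are $(e,k,t,x)$, where $x\in\{0,\frac12,1\}^{\mathcal A^t}$ has one coordinate for each word of length $t$. Action $a$ defines a vector $\bar x$, indexed by words of length $t+1$, by
$$\bar x_{va}=x_v,\qquad \bar x_{va'}=\tfrac12\quad(a'\ne a).$$
For $t<m-1$, the next vector is $\bar x$ in plain mode. In noisy mode, it has independent Bernoulli coordinates with means $\bar x$. At depth $m-1$, the process moves to the junction $(e,k+1,1)$ with probability $\bar x_\theta$, and to $(e,k-1,0)$ otherwise.

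**Locks.** Both locks last $m$ steps. A state is *on* if the actions taken so far in the lock form a prefix of $\sigma$, and *off* otherwise. An easy-lock state consists of its depth and its on/off status. A tree-lock state is the word played so far.

A step that completes $\sigma$ pays $1$ and leads to $(\text{noisy},K,0)$. Any other step at depth $t$ pays a Bernoulli$(\kappa)$ reward if $a=\sigma_{t+1}$, and zero otherwise. An unsuccessful last step leads to an absorbing sink.

**Data.** The rule $\beta$ plays $\omega$ in the door, $\theta$ in the cells and $\sigma$ in the locks. It plays action $1$ at $\top$ and action $2$ at all remaining states. Let $\mu=\frac1H\sum_{h\le H}d_h^\beta$.

Suppose $\beta$ enters a noisy cell with direction $b$. By induction on $t$, we have $x_{\theta_{1:t}}=b$, and the other coordinates are independent fair bits. So $\beta$ leaves the cell with direction $b$. It therefore climbs to $\top$, opens the easy lock, descends to $\bot$, and then cycles through the corridor. By (2), both passes fit within $H$ steps. In particular, $V^\beta\ge1$.

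Each cell is traversed once with $b=1$ and once with $b=0$. On each cell layer, $\mu$ is therefore uniform over the noisy binary vectors. It follows that **outside the door, $\mu$ is the same in every instance.**

### A.2 The assumptions hold

Partition the states into the following *groups*:

- each door layer;
- each pair of junctions that differ only in mode;
- each cell layer $(k,t)$, with both modes together;
- each tree layer;
- each remaining state by itself.

There are $O(H)$ groups. Let $\Pi$ consist of the deterministic rules that are constant on groups. Then $\beta\in\Pi$, and Assumption 5.1 holds.

**Completeness.** A member of $\mathcal G$ is formed by choosing its restriction to each group separately. The constants $0$ and $1$ are always allowed. On a cell layer, we also allow $x_v$ and $1-x_v$ for each word $v$. On a tree layer, we also allow the indicator of one node and its complement.

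Thus $\log|\mathcal G|=O(Hm\log A)$. A function belongs to $\overline{\mathcal G}$ exactly when each of its restrictions lies in the corresponding convex hull.

Fix $g\in\mathcal G$ and $\pi\in\Pi$. Since $g$ ignores door labels and modes, $P^\pi g$ is constant on each door layer and each junction pair. On a cell layer, in either mode, $P^\pi g$ equals $0$, $1$, $\bar x_v$ or $1-\bar x_v$ for some word $v$. Here $\bar x_v$ is a coordinate of $x$ or the constant $\frac12$. On a tree layer, $P^\pi g$ is constant except possibly at one node. Singleton groups impose no condition. Hence $P^\pi g\in\overline{\mathcal G}$.

**Realizability.** Give each state a *phase*: (door, $t$), junction, (cell or corridor, $t$), (lock, $t$), or sink. Call a policy *phased* if it is deterministic and its action depends only on the time and the phase.

For a phased $\pi$, backward induction on $h$ gives two facts.

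- $Q_h^\pi(s,a)$ depends on $s$ only through its phase and, in a lock, its status.
- An on state has at least the value of an off state of the same depth.

For the first fact, note that the phase, status and action determine the expected reward, the next phase and the next status. This holds at junctions because both locks are entered in the on status. For the second, the same actions earn at least as much inside the lock from an on state, and an off state ends in the sink.

It follows that $\sigma_{t+1}$ is the best action, by a margin of at least $\kappa$, at every lock state of depth $t$. So the greedy rule of $Q_h^\pi$ depends only on the phase.

Let $\mathcal F$ contain $Q_h^\pi$ for all $h$, all phased $\pi$ and all $\sigma$. These functions do not depend on the other parameters of the instance, so $\log|\mathcal F|=O(H^2\log A)$. Every greedy policy is phased, and hence its action values lie in $\mathcal F$. Each normalized gap in Assumption 5.3 lies in $[0,1]$ and is constant on each group, except possibly at one node per tree layer. It therefore belongs to $\overline{\mathcal G}$.

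### A.3 The learner performs a random walk

Draw the instance uniformly. Append one $H$-step episode of the output policy to the interaction, for a total of at most $N'=N+H$ steps. Every episode is charged at least one step. Suppose $N'\le W/(24H)$.

Represent $S_t$ as the image of $[M]$ under a uniform permutation of $[2M]$. A door observation, offline or online, draws an index from the appropriate half and reveals its image. Until an index repeats within a layer, each label is uniform among the labels not yet seen in that layer, whichever half was used. The probability of a repeat is at most $(n+2N')^2/M$. Choose $M$ so that this is at most $1/(8H)$.

Define a reference interaction by the following changes:

- door labels are fresh and uniform;
- the door always exits in plain mode;
- each cell exits in a uniformly random direction;
- the tree lock always leads to the sink, $\top$ is absorbing, and all rewards are zero.

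Its transcript, including the offline data, is independent of $(\omega,\theta,\sigma)$.

In a real plain cell, every coordinate equals $\frac12$ except the one indexed by the word played. The exit direction is therefore uniform unless that word is $\theta$. So the real and reference interactions can be coupled to agree until an index repeats or one of the following events occurs.

1. **A completed word equals $\omega$ in the door, $\theta$ in a cell, or $\sigma$ in the tree.** By independence, this has probability at most $N'A^{-m}$.
2. **A Bernoulli$(\kappa)$ reward equals $1$.** This has probability at most $N'\kappa$.
3. **Some episode reaches $\top$.** In a reference episode, the position is a stopped simple random walk that starts at $1$ and makes at most $T/m$ moves. By Hoeffding's maximal inequality, it reaches $K+1$ with probability at most $e^{-K^2m/(2T)}$. There are at most $N'$ episodes.

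By (2), the interactions differ with probability at most $3N'/W+1/(8H)\le1/(4H)$. When they agree, the appended episode earns nothing. Hence $\mathbb E V^{\widehat\pi}\le\frac14$, and Markov's inequality gives $\Pr(V^{\widehat\pi}\ge\frac12)\le\frac12$. Since $V^\beta\ge1$, the algorithm succeeds with probability at most $\frac12$ on some instance. This proves Theorem 5.1. ∎

## Appendix B: Proof of MAC-PSDP

We return to the parameters of Section 4.3. Since $K\le H$, $Km\le2H$ and $\frac1{2K}\le\alpha\le\frac12$,
$$48\le1/\lambda\le48H^2,\qquad 1\le L\le192H^2. \tag{3}$$
The function $\psi$ is increasing, concave and $1$-Lipschitz, with $\psi(0)=0$. Define its midpoint gap
$$j(x,y)=\psi\Big(\frac{x+y}2\Big)-\frac{\psi(x)+\psi(y)}2\ \ge0 .$$

### B.1 Proof of Theorem 5.2

The first lemma is a variant of the discrete Hardy inequality.

**Lemma B.1.** For $1\le k\le K$ and $x_1,\dots,x_k\ge0$,
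$$\sum_{l\le k}(1+x_l)^\alpha\le2k+2\alpha Kx_1+128\alpha^2K^2\sum_{l<k}j(x_l,x_{l+1}).$$

*Proof.* We first show that, for $\eta\in(0,1]$ and $x,y\ge0$,
$$\psi(y)-\psi(x)\le\eta(1+y)^\alpha+\frac{32}\eta\, j(x,y). \tag{4}$$
We may assume $y>x$. Put $u=1+x$ and $v=1+y$. The left side is $D=\int_u^vz^{\alpha-1}dz\le v^\alpha\log(v/u)$, which proves (4) if $\log(v/u)\le\eta$.

Otherwise, $d:=(v-u)/2\ge v(1-e^{-\eta})/2\ge v\eta/4$. Split $D=D_1+D_2$ at the midpoint $u+d$. For $z\in[u,u+d]$,
$$\frac{(z+d)^{\alpha-1}}{z^{\alpha-1}}\le\Big(1-\frac dv\Big)^{1/2}\le1-\frac\eta8 .$$
So $D_2\le(1-\eta/8)D_1$, and $j(x,y)=(D_1-D_2)/2\ge\eta D_1/16\ge\eta D/32$. This proves (4).

Now let $z_l=(1+x_l)^\alpha$ and take $\eta=1/(2\alpha K)\le1$. Multiplying (4) by $\alpha$ gives
$$z_{l+1}-z_l\le\frac{z_{l+1}}{2K}+64\alpha^2K\,j(x_l,x_{l+1}).$$
Sum up to an index at which $z_l$ is largest, and rearrange:
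$$\max_lz_l\le2z_1+128\alpha^2K\sum_{l<k}j(x_l,x_{l+1}).$$
Finally, multiply by $k\le K$ and use $z_1\le1+\alpha x_1$. ∎

The next lemma is the main step. It says that a discriminator can be large on the data only if $\beta$ would improve the payoff of the last segment.

**Lemma B.2.** Let $\rho$ be any state distribution, and let $F(\phi)=\mu(\psi\circ\phi)-L\rho(\phi)$. Suppose $\phi$ maximizes $F$ over $B\overline{\mathcal G}$ to within $\zeta$. Put $Z=(1+\phi)^\alpha$ and $R=(\mathcal T^\beta\rho)(\phi)-\rho(\phi)$. Then
$$\mu(Z)\le6+\frac{1+\lambda}\lambda\,(LR+2\zeta).$$

*Proof.* Write $P=(P^\beta)^m$. Continue the trajectory of $\beta$ beyond time $\tau$, and set $x_h=\phi(s_h)$ and
$$\mathcal J=\frac1{\mathbb E\tau}\,\mathbb E\sum_{h\le\tau}j(x_h,x_{h+m}).$$

*Step 1: compare $\phi$ with $\phi'=(\phi+P\phi)/2$.* Completeness gives $\phi'\in B\overline{\mathcal G}$. The event $\{h\le\tau\}$ is known at time $h$, so conditional Jensen gives
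$$\mu(\psi\circ\phi')\ge\frac1{\mathbb E\tau}\,\mathbb E\sum_{h\le\tau}\psi\Big(\frac{x_h+x_{h+m}}2\Big).$$
On every path, $\sum_{h\le\tau}[\psi(x_{h+m})-\psi(x_h)]\ge-\sum_{h\le m}x_h$, because $0\le\psi(x)\le x$. Since $\mathbb E\tau\ge1$, we obtain
$$\mu(\psi\circ\phi')-\mu(\psi\circ\phi)\ge\mathcal J-\tfrac m2\,\nu^\beta(\phi).$$
The inequality $F(\phi')\le F(\phi)+\zeta$ now yields
$$L\rho(P\phi-\phi)\ge2\mathcal J-m\,\nu^\beta(\phi)-2\zeta. \tag{5}$$

*Step 2: compare $\phi$ with $\phi/2$.* By concavity, $\psi(x)-\psi(x/2)\le\frac x2(1+\frac x2)^{\alpha-1}\le(1+x)^\alpha$. So $F(\phi/2)\le F(\phi)+\zeta$ yields
$$L\rho(\phi)\le2\mu(Z)+2\zeta. \tag{6}$$

*Step 3: apply the Hardy inequality.* Split $\{1,\dots,\tau\}$ into residue classes modulo $m$. Each has at most $K$ elements. Apply Lemma B.1 to each nonempty class, sum, take expectations and divide by $\mathbb E\tau$:
$$\mu(Z)\le2+2\alpha Km\,\nu^\beta(\phi)+128\alpha^2K^2\mathcal J.$$
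Multiply by $3\lambda$. Since $6\lambda\alpha K=1/(32\alpha K)\le1$,
$$3\lambda\mu(Z)\le6\lambda+m\,\nu^\beta(\phi)+2\mathcal J. \tag{7}$$

*Step 4: combine.* By (1),
$$(1+\lambda)R=\lambda\nu^\beta(\phi)+\rho(P\phi-\phi)-\lambda\rho(\phi). \tag{8}$$
Multiply by $L$, recall that $L\lambda=2m$, and apply (5), (6) and then (7):
$$\begin{aligned}(1+\lambda)LR&\ge m\,\nu^\beta(\phi)+2\mathcal J-2\lambda\mu(Z)-2(1+\lambda)\zeta\\&\ge\lambda\big(\mu(Z)-6\big)-2(1+\lambda)\zeta .\end{aligned}$$
Rearranging proves the lemma. ∎

Let $F_i,Z_i,R_i$ be the quantities in Lemma B.2 for $\rho_{p_i}$ and $\phi_i$. Put $\bar R=\frac1I\sum_iR_i$.

**Lemma B.3.** With probability at least $1-\delta/2$, the following hold with $\zeta=cLB\varepsilon_0$.

1. $|(\widehat\mu-\mu)(\psi\circ\phi)|\le\zeta/2$ for all $\phi\in B\overline{\mathcal G}$.
2. Every $\phi_i$ maximizes $F_i$ to within $\zeta$.
3. $\bar R\le cB\varepsilon_0$.

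*Proof.* Since $\log(1+\lambda)\ge\lambda/2$, we have $\gamma^J\le\varepsilon_0$.

By Massart's lemma, the Rademacher complexity of $B\overline{\mathcal G}$ is at most $B\sqrt{2\log|\mathcal G|/n}$. The contraction inequality and McDiarmid's inequality then bound the deviation in the first claim by $cB\varepsilon_0$.

Apply Hoeffding's inequality conditionally on the past, with a union bound over $i$ and $\mathcal G$. Adding the bias from the cap gives $|(\widehat\rho_i-\rho_{p_i})(g)|\le c\varepsilon_0$ for all $i$ and $g\in\mathcal G$. By linearity, each empirical objective is uniformly within $cLB\varepsilon_0$ of $F_i$. This proves the second claim.

For the third claim, the payoffs $\widehat u_i$ lie in $[0,BA^m]$. The regret bound for exponential weights gives
$$\sum_i\Big[\widehat u_i(\beta)-\sum_\pi p_i(\pi)\widehat u_i(\pi)\Big]\le2BA^m\sqrt{I\iota}.$$
By importance weighting, the conditional mean of $\widehat u_i(\pi)$ is within $B\gamma^J$ of $(\mathcal T^\pi\rho_{p_i})(\phi_i)$. By (1), the conditional mean of the $i$-th summand is therefore within $2B\gamma^J$ of $R_i$. Azuma's inequality gives $\bar R\le cBA^m\sqrt{\iota/I}+2B\gamma^J\le cB\varepsilon_0$. ∎

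*Proof of Theorem 5.2.* By (3) and Lemma B.3, a large enough $c_0$ ensures that $\zeta\le1$ and $\frac{1+\lambda}\lambda(L\bar R+2\zeta)\le1$. Averaging Lemma B.2 over the rounds shows that some $i$ has $\mu(Z_i)\le7$.

Since $\mu(Z_i)=1+\alpha\mu(\psi\circ\phi_i)$, the returned index $i$ has $\mu(Z_i)\le7+\alpha\zeta$. For this index and any $g\in\overline{\mathcal G}$,
$$\alpha F_i(Bg)\le\alpha F_i(\phi_i)+\alpha\zeta\le\mu(Z_i)-1+\alpha\zeta\le7 .$$
Concavity gives $\psi(Bg)\ge g\,\psi(B)$, and the choice of $B$ gives $\alpha\psi(B)\ge7/\xi$. Therefore
$$\mu(g)\le\xi\Big(1+\frac{\alpha LB}7\,\rho_{p_i}(g)\Big)\le\xi\big(1+14H^2B\,\rho_{p_i}(g)\big).$$
Finally, $\rho_{p_i}(g)\le\rho^{\sf f}(g)+\varepsilon_0$ and $14H^2B\varepsilon_0\le1$. The special case follows by substituting $K=H$, $\lambda=1/(48H^2)$ and $B=64/\xi^2$. ∎

### B.2 Proof of Theorem 5.3

Set
$$\xi=\frac\varepsilon{3CH^2},\qquad \Lambda=\log\frac{8c_0AH^4}\xi,\qquad r=2+56H\sqrt{\frac{\log A}T},$$
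$$m=\min\Big\{H,\Big\lceil\frac{r\Lambda}{\log A}\Big\rceil\Big\},\qquad \alpha=\max\Big\{\frac1r,\frac1{2K}\Big\}.$$
We have $\Lambda=O(\log(CHA/\varepsilon))$, so the hypothesis on $T$ ensures that $T\ge400H\Lambda$.

**Episode length.** Since $\log(1/\varepsilon_0)\le\Lambda/\alpha$, every episode lasts at most
$$m(J+1)+H\le384\alpha K^2m\Lambda+3H$$
steps. If $\alpha=1/(2K)$, this is at most $384H\Lambda+3H\le T$. Otherwise $\alpha=1/r$ and $K>1$, so $m\ge r\Lambda/\log A$. The length is then at most $1536H^2(\log A)/r^2+3H\le T/2+3H\le T$.

**Accuracy.** The regression target at step $h$ has conditional mean $Q_h^{\pi^{\sf b}}\in\mathcal F$. We use the standard bound for realizable least squares over a finite class with range $[0,H]$ (Agarwal et al., 2019). With probability at least $1-\delta/2$, every $f_h$ has mean squared error at most $cH^2\iota/n_{\sf b}$ under its sampling distribution. Since the sampled action is uniform,
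$$\mathbb E_{s\sim\rho^{\sf f}}\max_a\big(f_h(s,a)-Q_h^{\pi^{\sf b}}(s,a)\big)^2\le\frac{cH^2A\iota}{n_{\sf b}}.$$

Define
$$g_h(s)=\tfrac1H\big[\max_aQ_h^{\pi^{\sf b}}(s,a)-Q_h^{\pi^{\sf b}}(s,\pi_h^{\sf b}(s))\big].$$
By Assumption 5.3, $g_h\in\overline{\mathcal G}$. Because $\pi_h^{\sf b}$ is greedy for $f_h$, we have $g_h\le\frac2H\max_a|f_h-Q_h^{\pi^{\sf b}}|$. Taking $n_{\sf b}=\lceil cH^4B^2A\iota\rceil$ thus gives $\rho^{\sf f}(g_h)\le1/(14H^2B)$, and Theorem 5.2 gives $\mu(g_h)\le3\xi$.

For any $\pi$ with $C_{\sf cov}(\pi)\le C$, the performance difference lemma yields
$$V^\pi-V^{\pi^{\sf b}}\le H\sum_{h\le H}d_h^\pi(g_h)\le3CH^2\xi=\varepsilon .$$

**Sample size.** The algorithm uses $n$ offline states and $I(n+1)+Hn_{\sf b}$ episodes, each of $O(H^2\Lambda)$ steps. Since $B\le e^{r\Lambda}$ and $A^m\le Ae^{r\Lambda}$, the total is at most $e^{O(r\Lambda)}\iota^3$. ∎

## Appendix C: Stationary Results

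In this appendix, $m=1$ and the roll-in is not capped. Write
$$d^\pi_\gamma=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}d_h^\pi,\qquad \mathsf{IPM}(\rho,\mu)=\max_{g\in\mathcal G}|\rho(g)-\mu(g)| .$$

**Forward phase.** For two common kinds of data, covering can be strengthened to matching. Case (a) is the stationary setting of Song et al., with the interactive demonstrator removed.

**Theorem C.1.** Let $\beta\in\Pi$ satisfy Assumption 5.2, and let $\xi\in(0,1]$. Suppose one of the following holds.

- **(a) Discounted data.** $\mu=d_\gamma^\beta$ for a known $\gamma\in(0,1)$.
- **(b) Equilibrium data.** $\mu P^\beta=\mu$. For known $C_0,t_{\sf rel}\ge1$, we have $P_0\le C_0\mu$ and $\operatorname{Var}_\mu(\phi)\le t_{\sf rel}\,\mathcal E(\phi)$ for all $\phi$, where
$$\mathcal E(\phi)=\tfrac12\,\mathbb E_{s\sim\mu,\ s'\sim P^\beta(s,\cdot)}\big(\phi(s)-\phi(s')\big)^2 .$$
In this case, set $\lambda=\xi^2/(8C_0t_{\sf rel})$ and $\gamma=1/(1+\lambda)$.

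Then a variant of MAC uses $\mathrm{poly}(A,\frac1{1-\gamma},\frac1\xi,\iota)$ samples and, with probability at least $1-\delta$, returns a stationary $\pi^{\sf f}\in\operatorname{conv}\Pi$ with $\mathsf{IPM}(d_\gamma^{\pi^{\sf f}},\mu)\le\xi$.

*Proof.* Run Algorithm 1 with $L=B=1$ and discriminators $\operatorname{conv}(\mathcal G\cup-\mathcal G)$. Use $\psi(x)=x$ in case (a) and $\psi(x)=x-x^2/2$ in case (b). Return the iterate with the smallest empirical IPM.

The proof of Lemma B.3 applies with only the constants changed. It gives $\bar R\le cA\sqrt{\iota/I}$, and it bounds the errors of all discriminator steps and IPM estimates by $\zeta=c\sqrt{(\iota+\log I)/n}$. Fix a round, drop its index, and let $e=\mathsf{IPM}(\rho,\mu)$.

In case (a), $\mathcal T^\beta\mu=\mu$. By completeness,
$$R=(\mu-\rho)(\phi)-\gamma(\mu-\rho)(P^\beta\phi)\ge(1-\gamma)e-\zeta .$$

In case (b), the midpoint gap of $\psi$ is $(x-y)^2/8$. Compare $\phi$ with $(\phi+P^\beta\phi)/2$ as in Lemma B.2. Since $\mu$ is invariant, there is no boundary term, and we get
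$$\rho(P^\beta\phi-\phi)\ge\tfrac12\mathcal E(\phi)-2\zeta .$$
Next compare $\phi$ with $\pm eg$, where $g$ attains the IPM. This gives $(\mu-\rho)(\phi)\ge F(\phi)\ge e^2/2-\zeta$. By Cauchy–Schwarz, $|P_0(\phi)-\mu(\phi)|\le\sqrt{C_0t_{\sf rel}\mathcal E(\phi)}$. Substituting into (8), with $\nu^\beta=P_0$,
$$\begin{aligned}(1+\lambda)R&\ge\tfrac12\lambda e^2-\lambda\sqrt{C_0t_{\sf rel}\mathcal E(\phi)}+\tfrac12\mathcal E(\phi)-3\zeta\\&\ge\tfrac12\lambda\big(e^2-\lambda C_0t_{\sf rel}\big)-3\zeta .\end{aligned}$$

Choose $I$ and $n$ so that $\bar R$ and $\zeta$ are at most a small constant times $(1-\gamma)\xi$ in case (a), or $\lambda\xi^2$ in case (b). Averaging over the rounds shows that some iterate has $e\le\xi/2$. The returned iterate has $e\le\xi/2+2\zeta\le\xi$. ∎

**Backward phase.** Now let the objective be discounted with factor $\gamma_0$, and write $\mathsf A^\pi$ for the advantage function. We use the following guarantee for CPI (Kakade and Langford, 2002; Agarwal et al., 2019). Given episodes that start from $\rho$, CPI uses $\mathrm{poly}(A,\frac1{1-\gamma_0},\frac1{\varepsilon'},\log\frac{|\Pi|}\delta)$ samples. With probability at least $1-\delta$, it returns $\pi\in\operatorname{conv}\Pi$ such that
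$$\max_{\pi'\in\Pi}\ \mathbb E_{s\sim d_\rho^\pi,\ a\sim\pi'(s)}\,\mathsf A^\pi(s,a)\le\varepsilon',$$
where $d_\rho^\pi$ is the $\gamma_0$-discounted occupancy of $\pi$ started from $\rho$.

**Corollary C.2 (A fully stationary algorithm).** Suppose the data satisfy Assumptions 5.1 and 5.2, or the hypotheses of Theorem C.1. Suppose also that, for every $\pi\in\operatorname{conv}\Pi$, the class $\Pi$ contains a greedy rule for $Q^\pi$, and
$$g^\pi:=(1-\gamma_0)\max_a\mathsf A^\pi(\cdot,a)\in\overline{\mathcal G}.$$
Then MAC followed by CPI learns one stationary policy in each phase and uses polynomially many samples. With probability at least $1-2\delta$, its output $\pi^{\sf b}$ satisfies $V^\pi-V^{\pi^{\sf b}}\le\varepsilon$ for every $\pi$ with $d_{\gamma_0}^\pi\le C\mu$.

*Proof.* Theorem 5.2 with $m=1$ and $\alpha=\frac12$, or Theorem C.1, gives
$$\mu(g)\le\Gamma\rho^{\sf f}(g)+2\xi\qquad\text{for all }g\in\overline{\mathcal G},$$
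with $\Gamma=896H^2/\xi$ or $\Gamma=1$, respectively. Run CPI from $\rho^{\sf f}$. Since $\Pi$ contains a greedy rule and $d^{\pi^{\sf b}}_{\rho^{\sf f}}\ge(1-\gamma_0)\rho^{\sf f}$, its guarantee gives $\rho^{\sf f}(g^{\pi^{\sf b}})\le\varepsilon'$. By the performance difference lemma,
$$V^\pi-V^{\pi^{\sf b}}\le\frac{C\,\mu(g^{\pi^{\sf b}})}{(1-\gamma_0)^2}\le\frac{C(\Gamma\varepsilon'+2\xi)}{(1-\gamma_0)^2}.$$
Take $\xi=\varepsilon(1-\gamma_0)^2/(3C)$ and $\varepsilon'=\xi/\Gamma$. ∎
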